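# Bundle methods for maximal monotone operators in Banach spaces: convergence and oracle complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be an everywhere defined maximal monotone operator on a Banach space $X$, having a zero, and known through an oracle that returns one element of $T(z)$. We show that a deterministic method converging for all such $T$ exists if and only if $X$ is reflexive. We then count the oracle calls needed to pass the bundle test: a convex combination of values of $T$ on a ball of radius $\delta$ must have norm at most $\varepsilon$. Suppose that $X$ is infinite-dimensional, $T$ is bounded by $L$, a zero has norm at most $R$, and $\delta/R\le\varepsilon/L\le10^{-5}$. If $X$ is superreflexive, the optimal number of calls is $((L/\varepsilon)\log(R/\delta))^{q+o(1)}$, where $q$ is the martingale cotype index of $X$. Otherwise no finite number suffices. The exponent is attained by a method storing a fixed number of vectors. The lower bound holds for subdifferentials, even with function values and randomization.

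**Keywords:** bundle methods, maximal monotone operators, transportation formula, oracle complexity, martingale cotype.

**AMS subject classification:** Primary: 65K05; Secondary: 47H05, 46B09, 90C60.

## 1 Introduction and motivation

Let $X$ be a real Banach space. We want to solve

$$0\in T(x),\tag{1}$$

where $T:X\to\mathcal P(X^*)$ is maximal monotone with domain $X$, and the solution set $\mathcal S$ is nonempty. For each $z$, an oracle supplies one $w\in T(z)$.

For $X=\mathbb R^N$, Burachik, Sagastizábal and Svaiter [4] proved that this information suffices to generate a sequence converging to a solution. Their method forms convex combinations of answers collected near the current iterate $x$, and reduces the neighbourhood when such a combination is short. It is thus driven by the test

$$\|s\|\le\varepsilon\quad\text{for some } s\in\operatorname{conv}T(B(x,\delta)).\tag{2}$$

They ask how fast the tolerances should be reduced and whether the bundle can be kept small. Their analysis is Euclidean and gives no rate.

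We study what any method can achieve with this oracle, in any space. First, the convergence theorem of [4] has a counterpart in $X$ exactly when $X$ is reflexive (Theorems 4.2 and 5.1).

Our main result, Theorem 5.8, concerns the cost of (2). Let $q\in[2,\infty]$ be the infimum of those $p\ge2$ for which $X$ has an equivalent norm with modulus of convexity of power type $p$. This is the *martingale cotype index*, and it is finite exactly when $X$ is superreflexive [16]. Suppose that $X$ is infinite-dimensional and

$$\|w\|\le L\ \text{ for } w\in T(X),\qquad \mathcal S\cap B(0,R)\ne\emptyset,\qquad 0<\frac\delta R\le\frac\varepsilon L\le10^{-5}.\tag{3}$$

Put $\Lambda:=(L/\varepsilon)\log(R/\delta)$. If $q<\infty$, the optimal number $\mathcal N$ of calls satisfies

$$c\,(\Lambda/\log\Lambda)^q\le\mathcal N\le C\,\Lambda^p\qquad\text{for every }p>q,$$

where $c>0$ depends on $q$, and $C$ on $X$ and $p$. If $q=\infty$, then $\mathcal N=\infty$. So the geometry of the space fixes the power of the logarithm as well as that of $L/\varepsilon$.

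The same construction shows that, in every infinite-dimensional space, the exponent of mirror descent for Lipschitz convex minimization cannot be improved (Corollary 5.9). Such universality is known for online learning [17], where the answers need not come from a single function.

Section 2 collects the tools. Two bundle methods are described in § 3 and analysed in § 4. The lower bounds are proved in § 5, and § 6 compares them with earlier work.

## 2 Preliminary results

### 2.1 Notation and assumptions

- $B(x,\rho)$ is the closed ball, and $1/\infty:=0$.
- A *method* chooses each query from the previous answers. Only oracle calls are counted.
- $\mathcal N$ is the least number of calls with which some method, possibly randomized, returns a point satisfying (2) with probability at least $1/2$, for every $T$ as in (3) and every oracle for it.

Since $T$ is everywhere defined, it is locally bounded and norm-to-weak\* upper semicontinuous, with weak\* compact convex values [15].

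### 2.2 Some facts from Banach space geometry

A *dyadic martingale* has increments $\omega_i d_i(\omega_1,\dots,\omega_{i-1})$, where the $\omega_i$ are independent uniform signs. Let $M(m)$ be the supremum of $(\mathbb E\|S_m\|^2)^{1/2}$ over dyadic martingales $(S_i)$ in $X^*$ with $S_0=0$ and increments of norm at most $1$.

**Theorem 2.1**

(i) [19] *A reflexive space has an equivalent strictly convex norm in which weak convergence of a sequence, together with convergence of the norms to the norm of the limit, implies strong convergence.*

(ii) [9] *A nonreflexive space and its dual contain bounded sequences $(e_i)$ and $(e_j^*)$ with $\langle e_j^*,e_i\rangle=1$ for $j\le i$ and $\langle e_j^*,e_i\rangle=0$ for $j>i$.*

(iii) [6] *An infinite-dimensional space contains almost isometric copies of every finite-dimensional Euclidean space.*

(iv) [16, § 3] *If $M(m)=O(m^{1-1/\kappa})$ for some $\kappa\in[2,\infty)$, then $q\le\kappa$.*

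(v) [20] *If the norm has modulus of convexity of power type $p$, there is $c>0$ such that $\psi:=\|\cdot\|^p/p$ satisfies*

$$\psi(y)\ge\psi(x)+\langle u,y-x\rangle+c\|y-x\|^p\quad\text{for all }x,y\text{ and }u\in\partial\psi(x).\tag{4}$$ □

### 2.3 Transportation formula

Given pairs $(z^i,w^i\in T(z^i))$ and convex weights $\alpha_i$, their *aggregated triplet* is

$$x:=\sum\alpha_iz^i,\qquad s:=\sum\alpha_iw^i,\qquad\eta:=\sum\alpha_i\langle w^i,z^i-x\rangle .$$

We need the following form of the transportation formula of [3].

**Lemma 2.2** *Any two aggregated triplets satisfy $\langle s-s',x-x'\rangle\ge-\eta-\eta'$. In particular $\eta\ge0$.*

*Proof.* The sum $\langle s-s',x-x'\rangle+\eta+\eta'$ equals $\sum_{i,j}\alpha_i\alpha_j'\langle w^i-w'^j,z^i-z'^j\rangle$, which is nonnegative. □

## 3 Two bundle methods

### 3.1 A rich bundle for reflexive spaces (RB)

Here $X$ is reflexive and carries the norm of Theorem 2.1(i). Start with an empty bundle and $k:=1$.

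**Step 1 (serious step).** Let $x^k$ be the point of least norm satisfying $\langle w,x-z\rangle\le0$ for all $(z,w)$ in the bundle.

**Step 2 (null steps).** For $j=1,\dots,k$, set $D:=B(x^k,1/j)$ and repeat while $D\neq\emptyset$:

- (2.a) Let $z$ be the point of least norm in $D$. Take $w\in T(z)$ and add $(z,w)$ to the bundle.
- (2.b) Replace $D$ by $\{y\in D:\langle w,y-z\rangle\le-1/k\}$.

Set $k:=k+1$ and return to Step 1. □

### 3.2 An economic bundle for superreflexive spaces (EB)

Here the norm satisfies (4) with $p\ge2$, and $\varepsilon\le L$. Put $\rho_k:=2^{3-k}RL/\varepsilon$. Let $K\ge1$ be the least integer with $\rho_KL/\varepsilon\le\delta$, and let

$$m:=\Big\lceil\frac{4L}{c\varepsilon}\Big(\frac{48KL}{\varepsilon}\Big)^{p-1}\Big\rceil,\qquad A_i:=\frac{i(i+1)}2 .$$

Set $x^1:=0$, and perform the following steps for $k=1,\dots,K$.

**Step 0.** Set $h(x):=\varepsilon\rho_k\,\psi((x-x^k)/\rho_k)$ and $u^0:=0$.

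**Step 1 (null steps).** For $i=1,\dots,m$:

- (1.a) Compute $z^i:=\operatorname{argmin}_x\{\langle u^{i-1},x\rangle+h(x)\}$ and take $w^i\in T(z^i)$.
- (1.b) Set $u^i:=(A_{i-1}u^{i-1}+i\,w^i)/A_i$.

**Step 2 (serious step).** Set $s^k:=u^m$ and $x^{k+1}:=\sum_i i\,z^i/A_m$.

Finally, return $x^K$ and $s^K$. □

**Remark 3.1** Step 1 of (EB) is dual averaging with a uniformly convex term, as in [11]. The decreasing radii are related to the recursive regularization of [1, 5]. Since both averages can be updated as the method runs, only a fixed number of vectors is stored.

## 4 Convergence analysis

We begin with a standard property of the norm used in (RB).

**Lemma 4.1** *Let $D_1\supset D_2\supset\cdots$ be nonempty closed convex sets whose points $y^n$ of least norm are bounded. Then $y^n$ converges strongly to the point of least norm in $\bigcap D_n$.*

*Proof.* The norms $\|y^n\|$ increase to a limit $a$, and every point of the intersection has norm at least $a$. Every weak cluster point lies in the intersection and has norm at most $a$. It is therefore unique, and Theorem 2.1(i) applies. □

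**Theorem 4.2** *If $X$ is reflexive, all inner loops of (RB) are finite and $x^k$ converges strongly to a solution of (1).*

*Proof.* In an infinite inner loop the points $z^n$ would converge by Lemma 4.1, so the $w^n$ would be bounded. This contradicts $\langle w^n,z^{n+1}-z^n\rangle\le-1/k$.

By monotonicity, the sets in Step 1 contain $\mathcal S$. Hence $x^k$ converges to some $\bar x$ with $\langle w,\bar x-z\rangle\le0$ for all pairs ever generated.

Suppose $0\notin T(\bar x)$. Separation and upper semicontinuity give a unit vector $d$, a number $b>0$ and an integer $j$ such that $\langle w,d\rangle<-b$ for all $w\in T(B(\bar x,2/j))$. Put $y:=\bar x+d/(2j)$. For large $k$ we have $y\in B(x^k,1/j)\subset B(\bar x,2/j)$. The loop for this ball removes $y$ by means of some pair $(z,w)$, so

$$-1/k<\langle w,y-z\rangle=\langle w,\bar x-z\rangle+\langle w,d\rangle/(2j)<-b/(2j).$$

This is false for large $k$. □

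For (EB), let $(x^{k+1},s^k,\eta_k)$ be the aggregated triplet of iteration $k$, with weights $i/A_m$. Write $p':=p/(p-1)\le2$, $\sigma_k:=(\|s^k\|/\varepsilon)^{p'}$ and $\nu:=1/(12K)$. For any $s\in X^*$,

$$\min_x\{\langle s,x-x^k\rangle+h(x)\}=-\varepsilon\rho_k(\|s\|/\varepsilon)^{p'}/p',\tag{5}$$

and the minimizer is at distance $\rho_k(\|s\|/\varepsilon)^{1/(p-1)}$ from $x^k$.

**Lemma 4.3** *If $T$ is bounded by $L$, then for all $x\in X$,*

$$\eta_k+\langle s^k,x^{k+1}\rangle+h(x^{k+1})\le\langle s^k,x\rangle+h(x)+\nu\varepsilon\rho_k .$$

*Proof.* Let $\Phi_i(x):=\sum_{j\le i}j\,(\langle w^j,x-z^j\rangle+h(x)-h(z^j))$. Then $z^i$ minimizes $\Phi_{i-1}$, and $-u^{i-1}\in\partial h(z^i)$. With $d:=\|x-z^i\|$, inequality (4) gives

$$\Phi_i(x)-\min\Phi_{i-1}\ge i\langle w^i-u^{i-1},x-z^i\rangle+A_ic\varepsilon\rho_k(d/\rho_k)^p\ge-2iLd+A_ic\varepsilon\rho_k(d/\rho_k)^p .$$

The last expression is negative only if $(d/\rho_k)^{p-1}<4L/(ic\varepsilon)$. So it is at least $-2iL\rho_k(4L/(ic\varepsilon))^{1/(p-1)}$, a bound which is worst for $i=m$. Summing,

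$$\min\Phi_m/A_m\ge-4L\rho_k\big(4L/(mc\varepsilon)\big)^{1/(p-1)}\ge-\nu\varepsilon\rho_k .$$

By convexity of $h$, we also have $\Phi_m(x)/A_m\le\langle s^k,x-x^{k+1}\rangle-\eta_k+h(x)-h(x^{k+1})$. □

**Theorem 4.4** *If $T$ is bounded by $L$ and has a zero $x^*\in B(0,R)$, then (EB) finds a point satisfying (2) with $Km=O((KL/\varepsilon)^p)$ calls.*

*Proof.* Taking $x=x^{k+1}$ in Lemma 4.3 gives $\eta_k\le\nu\varepsilon\rho_k$. Minimizing over $x$ and using (5) gives

$$\varepsilon\rho_k\sigma_k/p'\le\nu\varepsilon\rho_k-\eta_k-\langle s^k,x^{k+1}-x^k\rangle-h(x^{k+1}).\tag{6}$$

For $k=1$, Lemma 2.2 with the triplet $(x^*,0,0)$ shows that $\eta_1+\langle s^1,x^2\rangle\ge-RL$. Hence $\sigma_1\le2\nu+1/2$.

For $k>1$, apply Lemma 2.2 with the triplet $(x^k,s^{k-1},\eta_{k-1})$. The right side of (6) is then at most

$$\nu\varepsilon\rho_k+\eta_{k-1}-\langle s^{k-1},x^{k+1}-x^k\rangle-h(x^{k+1})\le3\nu\varepsilon\rho_k+\varepsilon\rho_k\sigma_{k-1}/p',$$

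again by (5). Thus $\sigma_k\le\sigma_{k-1}+6\nu$ and $\sigma_K\le1$. All points queried in iteration $K$ are within $\rho_KL/\varepsilon\le\delta$ of $x^K$. □

## 5 Lower bounds

In this section $T=\partial f$, with $f$ convex and Lipschitz. The oracle may return $f(z)$ and the whole of $\partial f(z)$.

### 5.1 Nonreflexive spaces

We let a method propose a point after each call. A method that stops is regarded as repeating its last query and proposal.

**Theorem 5.1** *If $X$ is not reflexive, then for every deterministic method there is a $1$-Lipschitz convex function, having a minimizer, on which the proposals do not converge weakly to a minimizer.*

*Proof.* Write $X=X_0\oplus\mathbb Ra\oplus\mathbb Rb$, with coordinate functionals $a^*,b^*$. Take $e_i,e_j^*$ for $X_0$ from Theorem 2.1(ii), and extend $e_j^*$ by zero on $a,b$. On the closed span $Y$ of $a$, $b$ and the $e_i$, we have $e_j^*\to0$ pointwise.

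We construct $f=\sup\{\operatorname{dist}(\cdot,Y),\ell_1,\ell_2,\dots\}$ by adding affine constraints $\ell_i\le0$ as the method runs. Before answering a query $z$, shrink a nondegenerate compact interval $I$ so that it misses $a^*(z)$, and add the constraints $a^*(x)\in I$. Then answer using the current supremum, which is positive at $z$.

Each new $\ell_i$ is scaled to be $1$-Lipschitz, to have $|\ell_i(0)|\le1$, and to be less than half the reported value at every earlier query. Thus $f$ agrees, near each query, with the function used to answer it. If some point of $Y$ satisfies all the constraints, such points are exactly the minimizers.

The calls are grouped in rounds. Let $\lambda_k:=b^*$ for odd $k$ and $\lambda_k:=1-b^*$ for even $k$. At the $j$-th call of round $k$, also add the constraint

$$2^{-k}\lambda_k(x)\le\langle e_j^*,x\rangle .$$

The round ends, after $j_k$ calls, when a proposal has $\lambda_k<1/3$. Let $t$ belong to all the intervals $I$.

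If round $k$ never ends, choose $t'\in\{0,1\}$ with $\lambda_k(t'b)=0$. Then $ta+t'b+\sum_{i<k}2^{-i}e_{j_i}$ is a minimizer. Every minimizer has $\lambda_k\le0$, whereas all late proposals have $\lambda_k\ge1/3$.

If all rounds end, $ta+\sum_i2^{-i}e_{j_i}$ is a minimizer, and the values of $b^*$ on the proposals do not converge. □

### 5.2 Hidden chains

Euclidean lower bounds reveal one new orthogonal direction per call [14]. We need a substitute that exists in every space.

A *$\theta$-hidden chain* is a random sequence $(g_1,\dots,g_n)$ of unit vectors of $X^*$, taking finitely many values, such that

$$\mathbb E\,|\langle g_t,x\rangle|\le\theta\quad\text{whenever } x\in B(0,1)\text{ is a function of } g_1,\dots,g_{t-1}.$$

A subsequence with fixed indices is again $\theta$-hidden. Conditioning on an event of probability $\rho>0$ gives a $\theta/\rho$-hidden chain.

Write $g(v):=\sum_{t=1}^n v_tg_t$. A sequence has *margin $\mu$* if $\|g(v)\|\ge\mu\sum_{t=1}^n v_t$ for all $v\ge0$. A chain has margin $\mu$ if all its realizations do. Let $\beta(n)$ be the supremum of those $\mu$ for which $\theta$-hidden chains of length $n$ and margin $\mu$ exist for every $\theta>0$. The function $\beta$ is nonincreasing.

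From now on $X$ is infinite-dimensional.

**Lemma 5.2** *We have $\beta(n)\ge n^{-1/2}$ and $\beta(ab)\le\beta(a)\beta(b)$.*

*Proof.* By Theorem 2.1(iii), choose $nm$ unit vectors of $X^*$ almost isometrically equivalent to an orthonormal system. Split them into $n$ groups of size $m$, and draw $g_t$ independently and uniformly from group $t$. Bessel's inequality makes this chain $2/\sqrt m$-hidden. Its margin is arbitrarily close to $n^{-1/2}$.

Next let $0<\mu<\beta(ab)$ and $\mu'>\beta(a)$. Split a $\theta$-hidden chain of length $ab$ and margin $\mu$ into $b$ consecutive groups of length $a$. For small $\theta$, each group has margin $\mu'$ with probability less than $1/(2b)$, since otherwise conditioning would contradict $\mu'>\beta(a)$.

So, with probability at least $1/2$, every group has a convex combination with norm in $[\mu,\mu')$. Choose it as a function of that group, normalize it, and condition on this event. The resulting chain has length $b$ and margin $\mu/\mu'$, and is $2a\theta/\mu$-hidden. □

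The next result is the key step. A long martingale block can have norm far above the square root of its length, while its value on a vector chosen beforehand is typically no larger than that square root.

**Proposition 5.3** *For every $n$, $\beta(n)\ge n^{-1/q}$.*

*Proof.* We may assume $q>2$. If the assertion fails for one $n$, Lemma 5.2 gives $\kappa\in(2,q)$ and $C$ such that

$$\beta(j)<Cj^{-1/\kappa}\quad\text{for all }j.\tag{7}$$

We first bound fourth moments. For any martingale admissible in the definition of $M(m)$, Doob's inequality gives $\mathbb P(\max_i\|S_i\|>2M(m))\le1/4$. Restarting at successive exit times gives $\mathbb P(\max_i\|S_i\|>j(2M(m)+1))\le4^{-j}$. Since $M(m)\ge1$,

$$(\mathbb E\|S_m\|^4)^{1/4}\le C_0M(m)\tag{8}$$

with an absolute constant $C_0$.

Fix $n$. By (7), there is $\theta_n>0$ such that no $\theta_n$-hidden chain of any length $j\le n$ has margin $Cj^{-1/\kappa}$.

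Split an admissible martingale of length $nm$ into consecutive blocks of length $m$, with sums $G_1,\dots,G_n$. Call $t$ *large* if $\|G_t\|\ge A\sqrt m$, and in that case put $g_t:=G_t/\|G_t\|$. If $x\in B(0,1)$ depends only on the earlier blocks, orthogonality of scalar martingale increments gives $\mathbb E|\langle G_t,x\rangle|\le\sqrt m$.

For nonempty $I\subset\{1,\dots,n\}$, let $E_I$ be the event that every $t\in I$ is large and $(g_t)_{t\in I}$ has margin $C|I|^{-1/\kappa}$. Conditioned on $E_I$, this sequence is $1/(A\,\mathbb P(E_I))$-hidden. Therefore $\mathbb P(E_I)\le1/(A\theta_n)$. Choose $A$, independently of $m$, so that the union $E$ of these events has probability at most $(nC_0)^{-4}$. By (8),

$$(\mathbb E\,1_E\|S_{nm}\|^2)^{1/2}\le M(m).$$

At an outcome outside $E$, choose a unit vector $y$ with $\langle S_{nm},y\rangle\ge\|S_{nm}\|/2$. Among the numbers $\langle g_t,y\rangle$ with $t$ large, the $j$-th largest is less than $Cj^{-1/\kappa}$, since otherwise some $E_I$ would occur. By the Cauchy–Schwarz inequality,

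$$\tfrac12\|S_{nm}\|\le nA\sqrt m+C\Big(\sum_{j\le n}j^{-2/\kappa}\Big)^{1/2}\Big(\sum_t\|G_t\|^2\Big)^{1/2}.$$

Now $\mathbb E\|G_t\|^2\le M(m)^2$ and $\kappa>2$. Altogether,

$$M(nm)\le C_1n^{1-1/\kappa}M(m)+2nA\sqrt m\quad\text{for all }m,$$

where $C_1$ does not depend on $n$.

Take $\kappa'\in(\kappa,q)$ and fix $n\ge2$ with $C_1n^{1-1/\kappa}\le n^{1-1/\kappa'}$. Since $1-1/\kappa'>1/2$ and $M$ is nondecreasing, iteration over the powers of $n$ gives $M(m)=O(m^{1-1/\kappa'})$. This contradicts Theorem 2.1(iv). □

Mazur's argument for extracting basic sequences supplies one more property.

**Corollary 5.4** *Let $\mu:=n^{-1/q}/2$. For every $\theta>0$ there is a $\theta$-hidden chain of length $n$ and margin $\mu$ such that, for all $v\ge0$ and $i\le n$,*

$$\Big\|\sum_{t=1}^iv_tg_t\Big\|\le3\|g(v)\|,\qquad\text{and hence}\qquad v_i\le6\|g(v)\|.\tag{9}$$

*Proof.* Start from a $\theta'$-hidden chain of margin $\mu$. For each $i$, use a $1/4$-net to choose at most $9^n$ unit vectors of $X$, depending only on $g_1,\dots,g_i$, that norm their span within a factor $2$.

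If $\theta'$ is small, then with probability at least $1/2$ all these vectors $x$ satisfy $|\langle g_t,x\rangle|\le\mu/2$ for $t>i$. On this event,

$$\tfrac12\Big\|\sum_{t=1}^iv_tg_t\Big\|\le\|g(v)\|+\tfrac\mu2\sum_tv_t\le\tfrac32\|g(v)\|.$$

Condition on it, taking $\theta'\le\theta/2$. □

### 5.3 Nearly optimal paths

A *path* is a nonempty set $P\subset\{1,\dots,n\}$. For $t\in P\cup\{0\}$, let $t^+$ be the next element of $P$, or $\infty$ if there is none. Define $a(P)\in\mathbb R^{\{0,\dots,n\}}$ to be zero outside $P\cup\{0\}$, and there by

$$a(P)_t:=\frac14+\frac{t^+-t}{4n}\ \text{ if }t^+<\infty,\qquad a(P)_{\max P}:=1 .$$

Given prices $\pi\ge0$ with $\pi_0=r>0$ and $\pi_n=0$, the *cost* of $P$ is $\langle a(P),\pi\rangle$. A path is *$\sigma$-optimal* if its cost is within $\sigma$ of the least cost.

Appending $n$ to a path saves at least half the price of its last element. So some optimal path ends at $n$, and the last price on a $\sigma$-optimal path is at most $2\sigma$.

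**Lemma 5.5** *Let $r_j:=r(8n)^{-2j}$ and $2\sigma\le r_{k+1}$. Either every $\sigma$-optimal path has at least $k$ elements, or all $\sigma$-optimal paths have a common element.*

*Proof.* We claim that, if $P$ is $\sigma$-optimal and $t\in P\cup\{0\}$, then

$$\pi_i\ge\pi_t/(4n)-\sigma\quad\text{for all indices }i<t^+.\tag{10}$$

This is trivial for $i=t$. For other $i\ge1$, the path $P':=\{j\in P:j<i\}\cup\{i\}$ has a coefficient at $t$ smaller by at least $1/(4n)$. Only the coefficient at $i$ can increase, and by at most $1$, which gives (10). For $i=0<t$, comparison with the path $\{n\}$ gives $\pi_t/4\le r/2+\sigma$, which also implies (10).

Suppose $|P|<k$. Then, for some $j\in\{1,\dots,k\}$, no price on $P$ lies in $(r_{j+1},r_j]$. Let $t'$ be the first element of $P$ with price at most $r_{j+1}$. Its predecessor in $P\cup\{0\}$ has price above $r_j$. By (10), $\pi_i\ge r_j/(4n)-\sigma$ for all $i<t'$.

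If a $\sigma$-optimal path $Q$ misses $t'$, apply (10) to the last element of $Q\cup\{0\}$ before $t'$. This gives $\pi_{t'}\ge r_j/(16n^2)-2\sigma\ge3r_{j+1}$, a contradiction. □

### 5.4 The hard function

Fix integers $n,k\ge1$, take a chain from Corollary 5.4, and set

$$r:=\mu/1000,\qquad\delta_0:=(8n)^{-2k-8},\qquad\gamma:=\delta_0/n .$$

Then $\delta_0\le r(8n)^{-2k-4}$. For $x\in X$, put $\xi_0(x):=-r$ and $\xi_t(x):=\langle g_t,x\rangle$ for $t\geq1$.

For $1\le\tau\le n$, let $U_\tau$ consist of the vectors $u\in[0,1]^{\{0,\dots,n\}}$ such that:

- $u_t=0$ for $t>\tau$;
- $u$ dominates a convex combination of vectors $a(P)$ with $\max P=\tau$;
- $\|\sum_{t=1}^iu_tg_t\|\le1$ for all $i<\tau$.

This compact set contains $a(\{\tau\})$ and depends only on $g_1,\dots,g_{\tau-1}$. Define

$$f_i(x):=\max\Big\{\max_{\tau\le i,\ u\in U_\tau}\big(\langle u,\xi(x)\rangle-\gamma\tau\big),\ \ 3\|x\|-1,\ \ -2r\Big\},\qquad f:=f_n .$$

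We call the affine functions indexed by $(\tau,u)$ *pieces*. Each piece is $2$-Lipschitz and at most $2\|x\|$. Thus $f_i$ is convex and $3$-Lipschitz, and equals $3\|x\|-1$ for $\|x\|>1$.

By the margin and the minimax theorem, some $x^*\in B(0,1/4)$ has $\langle g_t,x^*\rangle\le-\mu/5$ for all $t$. Hence $f(x^*)=-2r=\min f$.

**Lemma 5.6** *If $|\xi_t(x)|<\gamma/n$ for all $t\ge i$, then $f=f_i$ near $x$.*

*Proof.* Let $u\in U_\tau$ with $\tau>i$. Keep its coordinates below $i$, put $1$ at $i$, and put $0$ afterwards. Cutting the corresponding paths at $i$ shows that the new vector $u'$ lies in $U_i$. Near $x$ we have $\langle u-u',\xi\rangle<\gamma\le\gamma(\tau-i)$, so the piece $(i,u')$ is the larger one. □

**Proposition 5.7** *Suppose that $\|x\|>2$ or $|\xi_n(x)|<\gamma/n$. Then:*

(i) $f(x)\ge\min f+r$;

(ii) *every $s\in\operatorname{conv}\partial f(B(x,\delta_0))$ has $\|s\|>\min(1,k\mu)/300$.*

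*Proof.* If $\|x\|>2$, then $f(x)>5$ and $\langle s,x\rangle\ge3\|x\|-6\delta_0$, and both assertions follow.

Otherwise write $\xi:=\xi(x)$. The piece $(n,a(\{n\}))$ gives $f(x)\ge-r/2-2\delta_0$. Hence $f\ge-r$ on $B(x,\delta_0)$. This proves (i) and shows that the constant $-2r$ is inactive on that ball.

Suppose (ii) fails. The formula for the subdifferential of a maximum gives

$$s=(1-\lambda)g(v)+\lambda w,\qquad0\le\lambda\le1 .$$

Here $v$ is a convex combination of vectors $u$ whose pieces are active at points of the ball. Likewise, $w$ is a convex combination of subgradients of $3\|\cdot\|-1$ at points where that term is active. If $\lambda<1$, the Lipschitz bounds give

$$\langle g(v),x\rangle\ge\langle v,\xi\rangle\ge f(x)-5\delta_0\ge-r.\tag{11}$$

If $\lambda>0$, then $\|x\|\ge1/4$ and $\langle w,x\rangle\ge2\|x\|$. Pairing $s$ with $x$ yields $\lambda\le\|s\|/2+2r$. In all cases, therefore, $\lambda<1$ and

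$$\|g(v)\|\le\frac{\|s\|+3\lambda}{1-\lambda}\le3\|s\|+7r<\frac{\min(1,k\mu)}{48}.\tag{12}$$

By the definition of the sets $U_\tau$, there is a random path $P$ with $v\ge\mathbb E\,a(P)$. Use the prices $\pi_t:=\max(-\xi_t,0)$ for $t<n$, and $\pi_n:=0$. Let $Q$ be an optimal path ending at $n$.

Form $b$ from $a(Q)$ by raising to $1$ every coordinate where $\xi_t>0$. Form $v'$ from $v$ by raising its last coordinate to $1$, so that $v'\ge\mathbb E\,a(P\cup\{n\})$. Then

$$u:=v'+(b-v')/(2n)\in U_n,$$

because (9) and (12) bound its partial sums by $1/16+1/2$ in norm. Using (11),

$$\langle u,\xi\rangle-\gamma n\le f(x)\le\langle v',\xi\rangle+6\delta_0 .$$

It follows that

$$\mathbb E\langle a(P),\pi\rangle-\langle a(Q),\pi\rangle\le\langle b-v',\xi\rangle\le14n\delta_0 .$$

So $P$ is $28n\delta_0$-optimal with probability at least $1/2$. Since $56n\delta_0\le r_{k+1}$, Lemma 5.5 applies. All nonzero coordinates of $a(P)$ are at least $1/4$. Hence either $\sum_{t\ge1}v_t\ge k/8$, or $v_t\ge1/8$ for some $t\ge1$. The margin gives $\|g(v)\|\ge k\mu/8$ in the first case, and (9) gives $\|g(v)\|\ge1/48$ in the second. Both contradict (12). □

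We can now prove the main result.

**Theorem 5.8** *Let $X$ be infinite-dimensional, assume (3), and put $\Lambda:=(L/\varepsilon)\log(R/\delta)$.*

(i) *If $q=\infty$, then $\mathcal N=\infty$.*

(ii) *If $q<\infty$, then $c_q(\Lambda/\log\Lambda)^q\le\mathcal N\le C_{X,p}\Lambda^p$ for every $p>q$. One may take $p=q$ if the infimum defining $q$ is attained.*

*Proof.* For the upper bound, renorm $X$ and use Theorem 4.4. By (3), $K=O(\log(R/\delta))$.

For the lower bounds, rescale so that $L=3$ and $R=1$. Consider a method making $n-1$ calls, and fix its random choices. Simulate it by answering its $i$-th query $x^i$ with $f_i$, and let $x^n$ be its output. Then $x^i$ depends only on $g_1,\dots,g_{i-1}$.

If $\theta$ is small enough, Markov's inequality gives the following with probability at least $9/10$: for every $i$, either $\|x^i\|>2$, or $|\xi_t(x^i)|<\gamma/n$ for all $t\ge i$. On this event the simulation is the true run on $f$, by Lemma 5.6, and Proposition 5.7 applies to the output.

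Averaging over the random choices, we find one realization of $f$ for which that proposition applies with probability at least $9/10$. If the method succeeds with probability $1/2$, some output $x$ therefore satisfies both (2) and the conclusions of the proposition. This holds for each choice of $k$.

By (2) and convexity,

$$f(x)-\min f\le\varepsilon\|x-x^*\|+6\delta\le\varepsilon(\|x\|+3).$$

The left side is at least $3\|x\|-1$, so $\|x\|\le1$. Proposition 5.7(i) now gives

$$1\le8000\,\varepsilon\,n^{1/q}.\tag{13}$$

Since $\varepsilon\le3\cdot10^{-5}$, this is impossible when $q=\infty$.

For $q<\infty$, let $k:=\lfloor\log(1/\delta)/(2\log8n)\rfloor-4$. If $k\ge1$, then $\delta\le\delta_0$, and Proposition 5.7(ii) gives $k\le600\,\varepsilon n^{1/q}$. This inequality is trivial if $k<1$. Together with (13), it yields $\Lambda\le Cn^{1/q}\log8n$ with an absolute constant $C$.

Either $n\ge\Lambda^q$ or $\log8n\le(q+1)\log\Lambda$. The lower bound follows in both cases, since (13) also gives $n\ge2$. □

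The same simulation with Proposition 5.7(i) proves the following.

**Corollary 5.9** *Let $X$ be infinite-dimensional. For every randomized method making fewer than $n$ calls, there is an $L$-Lipschitz convex function $f$, with a minimizer in $B(0,R)$, such that the output $x$ satisfies*

$$f(x)-\min f\ge LR\,n^{-1/q}/6000$$

*with probability at least $9/10$.* □

## 6 Conclusions and perspectives

Convergent black-box methods for (1) exist exactly in reflexive spaces, and a uniform bound for (2) under (3) requires superreflexivity. In infinite dimension, the economic bundle (EB) attains the optimal exponent. Rich bundles, function values and randomization cannot lower that exponent.

Two limitations remain.

1. Theorem 5.8 determines the exponent, but not the order up to a constant. Even when the index $q$ is attained, a factor $(\log\Lambda)^q$ separates the bounds.
2. The hidden chains may need subspaces of very large dimension. The lower bounds make no claim about a fixed finite-dimensional space.

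Finally, we compare with the closest work. For convex functions on Euclidean spaces, (2) is Goldstein stationarity. Kornowski and Shamir [12] proved lower bounds of orders $\varepsilon^{-2}$ and $\sqrt{\log(1/\delta)}$ for it, and an upper bound polynomial in $1/\delta$. Recursive regularization gives polylogarithmic overheads for related stochastic problems [1, 5, 7]. Our hard function refines the maximum of shifted linear forms used in [14].

Lower bounds for convex minimization in non-Euclidean norms have relied on sections resembling $\ell_p$ balls [8], or on the ordinary fat-shattering dimension [18]. Upper bounds are governed by martingale or sequential quantities [17, 2]. Mirror descent has error $O(LRn^{-1/p})$ for every $p>q$ [14, 17], so Corollary 5.9 shows that the martingale exponent is the correct one.

Whether the ordinary fat-shattering dimension also gives an upper bound is asked in [18, § 10.1.2] and discussed in [2]. In the generality of Banach spaces it does not. Let $X$ be the dual of a nonreflexive space of type $2$ [10]. By local reflexivity [13], $X^*$ has type $2$. So the unit ball of $X$, viewed as a class of functions on the unit ball of $X^*$, has fat-shattering dimension $O(\varepsilon^{-2})$. Yet $q=\infty$, and the error in Corollary 5.9 does not tend to zero.
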